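\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Approximating the Matrix Exponential with ReLU and Threshold Neurons: The Size Exponent Is 5/2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Network Size for the Matrix Exponential}
\institute{}
\maketitle

\begin{abstract}
Padmanabhan and Brugiapaglia approximated the matrix exponential on $[-M,M]^{n\times n}$, to absolute error $\epsilon$, by a ReLU network of width exponential in $nM$. We ask how small a network can be if real weights and skip connections are allowed. Let $M\ge1$, $\epsilon\le1$ and $P=\sqrt n\,M+\ln(1/\epsilon)$. First, we prove that for large $n$ every network of ReLU and threshold neurons needs $\Omega(n^2P)$ neurons, even to succeed on a fixed fraction of the matrices. Second, we construct such a network of size $(n^2P)^{1+o(1)}$ that succeeds on all of them. ReLU neurons alone attain this size on any prescribed finite set of inputs, or with any probability below one under any prescribed input distribution. For fixed $M$ and $\epsilon$ the optimal size is thus $n^{5/2+o(1)}$, although rounding all entries to the necessary accuracy would produce about $n^3$ bits. The same bounds hold for the matrix sine and cosine.
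\end{abstract}

\section{Introduction}

The matrix exponential solves linear differential equations, and the matrix sine and cosine play the same role for second-order systems~\cite{higham}. Padmanabhan and Brugiapaglia~\cite{pb} proposed neural networks as surrogates for these functions. Their Theorem~1 gives a ReLU network that approximates $e^A$ on $[-M,M]^{n\times n}$ with Frobenius error $\epsilon$. Its width is $O(Kn^K)$, where $K$ is of order $nM+\ln(1/\epsilon)$.

Smaller networks come from emulating numerical algorithms. Kutyniok et al.~\cite{kprs} did this for matrix products and inverses, Romera and B\'arcena-Petisco~\cite{rb} for Strassen's algorithm, and Kratsios et al.~\cite{kratsios} for general circuits. For fixed $M$ and $\epsilon$, emulating Brent's algorithm~\cite{brent} with fast matrix multiplication gives size $n^{\omega+1+o(1)}$, where $\omega\ge2$ is the matrix multiplication exponent. The extra factor $n$ is the working precision. Indeed, $e^A$ can amplify a perturbation by $e^{nM}$, so merely rounding the input to a fine enough grid produces about $n^3$ bits. In the other direction, counting linear pieces along a line~\cite{safran,yarotsky} shows only that $\Omega(n)$ neurons are needed. What is the right size?

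\medskip\noindent\textbf{Summary of Contributions.}
Let $M\ge1$, $0<\epsilon\le1$ and
\[
P=\sqrt n\,M+\ln(1/\epsilon).
\]
We consider networks of ReLU and threshold neurons with arbitrary real weights and skip connections. For large $n$, we prove that absolute error $\epsilon$ for the exponential, sine or cosine requires $\Omega(n^2P)$ neurons, even on a fixed fraction of the cube (Theorem~\ref{thm:lower}). In particular, this bounds the product of width and depth in any improvement of~\cite[Theorem~1]{pb}. We then attain size $(n^2P)^{1+o(1)}$ on the whole cube (Theorem~\ref{thm:upper}). ReLU neurons alone attain it outside a set of arbitrarily small probability (Corollary~\ref{cor:relu}). Whether they attain it in the supremum norm remains open.

The construction never extracts all the relevant digits of $A$. At most $k$ eigenvalues of $A$ exceed $nM/\sqrt k$ in modulus, which suggests that only $k$ directions need $nM/\sqrt k$ digits. Storing them takes $n^2M\sqrt k\le n^{5/2}M$ bits. The work lies in finding these directions for an arbitrary nonnormal matrix, and in multiplying by them at the cost of storing them. Different precisions for different terms of a matrix polynomial were used by Liu~\cite{liu}; here the precision varies between subspaces.

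\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:concl} discusses their limits and some open questions.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Matrices.}
We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. We use three standard inequalities~\cite[Section~3.3]{hj}. The product of the $j$ largest eigenvalue moduli is at most $\sigma_1\cdots\sigma_j$ (Weyl). The quantity $\sigma_1\cdots\sigma_j$ is submultiplicative (Horn). Finally, $\sigma_{i+j+1}(XY)\le\sigma_{i+1}(X)\sigma_{j+1}(Y)$.

A \emph{frame} is a matrix $Q$ whose nonzero columns are orthonormal, and $\Gamma_Q=I-QQ^\top$ is its complementary projector.

\medskip\noindent\textbf{Networks.}
As in Yarotsky~\cite{yarotsky}, connections may skip layers.

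\begin{definition}[Network and Size]
A network is a finite sequence of neurons. Each applies either $x_+=\max\{x,0\}$ or the threshold $\mathbf 1[x\ge0]$ to an affine function of the inputs and earlier neurons. The outputs are affine functions of the inputs and neurons. The size is the number of neurons plus the number of nonzero weights. A ReLU network has no threshold neurons.
\end{definition}

Fix, for each neuron, whether its argument is nonnegative. The corresponding inputs form a convex set on which the network is affine. A network with $U$ neurons has at most $2^U$ such \emph{cells}.

\medskip\noindent\textbf{Elementary Operations.}
Sums and multiplications by constants are exact and have size $O(1)$. So does the product of a bit $\beta$ and a number $|y|\le c$, since $\beta y=(y+2c\beta-c)_+-c\beta$. All quantities in a network are bounded on a bounded domain, so comparisons and selections also have size $O(1)$.

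Repeated thresholding extracts $q$ binary digits of a number with size $O(q)$~\cite{bmm}. Hence a $q$-bit integer can be multiplied \emph{exactly} by a bounded real number with size $O(q)$. After scaling, Newton's method gives inverse square roots on $[2^{-q},2^q]$ within $2^{-q}$ with size $O(q\log q)$.

\section{Theoretical Results: Lower Bound}\label{sec:lower}

We show that a cell on which the network is accurate must be thin in a constant fraction of all $n^2$ directions. The proof uses two known results.

\begin{lemma}[Spectrum of a Random Matrix \cite{geman,taovu}]\label{lem:rmt}
Let $Z\in\R^{n\times n}$ have independent entries uniform on $[-\sqrt{3/n},\sqrt{3/n}]$. As $n\to\infty$, in probability, $\|Z\|\to2$ and the empirical eigenvalue distribution converges to the uniform law on the unit disc.
\end{lemma}

\begin{lemma}[Remez Inequality \cite{bg}]\label{lem:remez}
If $K\subset\R^d$ is a convex body, $S\subset K$ has positive volume, and $p$ is a polynomial of degree at most $t$, then $\sup_K|p|\le(4d\vol K/\vol S)^t\sup_S|p|$.
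\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $f\in\{\exp,\sin,\cos\}$, $0<\eta\le1$, $n\ge n_0(\eta)$, $M\ge1$ and $0<\epsilon\le1$. Let $A$ be uniform on $[-M,M]^{n\times n}$. Every network $\Phi$ with
\[
\mathbb P\bigl(\|\Phi(A)-f(A)\|_F\le\epsilon\bigr)\ge\eta
\]
has at least $c\,n^2(\sqrt n\,M+\ln(1/\epsilon))$ neurons, where $c>0$ is universal.
\end{theorem}

\begin{proof}
Let $\Phi$ have $U$ neurons. Put $d=n^2$, $R=M\sqrt{n/3}$ and $P'=R/6+\ln(1/\epsilon)\ge P/11$. Let $\phi=\tr f$ and $\psi=\tr\Phi$, viewed as functions on $\R^d$.

\medskip\noindent\textbf{Step 1: Curvature in many directions.}
By Lemma~\ref{lem:rmt}, the following event has probability at least $1-\eta/2$ for large $n$. We have $\|A\|\le3R$, each of the half-planes $\operatorname{Re}z\ge R/2$ and $\operatorname{Im}z\ge R/2$ contains at least $0.19n$ eigenvalues, and the disc $|z|\le R/4$ contains at least $0.06n$.

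The Hessian $\mathcal H$ of $\phi$ at $A$ is the form $(E,E')\mapsto\tr(E'L(E))$, where $L$ is the Fr\'echet derivative of $f'$ at $A$. Thus $\mathcal H$ and $L$ have the same singular values. The eigenvalues of $L$ are the divided differences $f'[\lambda_i,\lambda_j]$ at pairs of eigenvalues of $A$~\cite[Theorem~3.9]{higham}. On our event, at least $d_0=\lceil d/100\rceil$ of them have modulus at least
\[
(\sinh(R/2)-e^{R/4})/(4R)\ge e^{R/3}.
\]
The power series gives $\|L\|\le e^{3R}$. Let $r=\lfloor d/3600\rfloor$. Then $\sigma_1\cdots\sigma_{2r}\le e^{d_0R/6}$, while Weyl's inequality gives $\sigma_1\cdots\sigma_{d_0}\ge e^{d_0R/3}$. Hence
\begin{equation}\label{eq:curv}
\sigma_{2r+1}(\mathcal H)\ge e^{R/6}.
\end{equation}

\noindent\textbf{Step 2: A large accurate piece.}
Let $S$ be the part of this event on which $\Phi$ has error at most $\epsilon$. It has probability at least $\eta/2$. Divide the domain into cubes of side $\rho$, where $\frac12e^{-P'/4}\le n\rho\le e^{-P'/4}$, and intersect them with the cells of $\Phi$. Pieces of volume below $(\eta/8)2^{-U}\rho^d$ have total probability at most $\eta/8$. So does the part of $S$ lying in pieces where its density is below $\eta/8$. Some convex piece $K$ therefore satisfies
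\[
\vol K\ge(\eta/8)2^{-U}\rho^d,\qquad \vol(K\cap S)\ge(\eta/8)\vol K.
\]
Choose $A_0\in K\cap S$, and let $T$ be the Taylor polynomial of $\phi$ of degree $71$ at $A_0$. On $K$ we have $|\phi-T|\le ne^{3R+1}(n\rho)^{72}/72!\le n\epsilon$. Hence $|T-\psi|\le2n\epsilon$ on $K\cap S$. Since $\psi$ is affine on $K$, Lemma~\ref{lem:remez} gives $|T-\psi|\le n^{O(1)}\epsilon$ on $K$, once $n\ge1/\eta$.

Restrict this polynomial to a segment starting at $A_0$. Its degree is fixed, so its quadratic coefficient obeys a bound of the same form. With $\mathcal H$ taken at $A_0$, we obtain
\begin{equation}\label{eq:flat}
|v^\top\mathcal Hv|\le n^{O(1)}\epsilon\qquad(v\in\overline K-A_0).
\end{equation}

\noindent\textbf{Step 3: Volume bound.}
Let $V$ be a $d\times d$ matrix with columns in $\overline K-A_0$ and maximal $|\det V|$. By Cramer's rule, $K-A_0\subset V[-1,1]^d$. Applying~\eqref{eq:flat} to the columns and their midpoints gives $\|V^\top\mathcal HV\|\le n^{O(1)}\epsilon$. By~\eqref{eq:curv},
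\[
e^{R/6}\le\sigma_{r+1}(V^{-1})^2\,n^{O(1)}\epsilon .
\]
So $r+1$ singular values of $V$ are at most $n^{O(1)}e^{-P'/2}\le n^{O(1)}e^{-P'/4}\rho$. The others are at most $\|V\|_F\le d\rho$. Therefore
\[
(\eta/8)2^{-U}\rho^d\le\vol K\le n^{O(d)}e^{-(r+1)P'/4}\rho^d .
\]
This gives $U\ge dP'/14400-O(d\ln n)$. The claim follows because $P'\ge\sqrt n/11$.\qed
\end{proof}

\section{Theoretical Results: Upper Bound}\label{sec:upper}

We first build three tools: a matrix product, a range finder, and a short program for the scalar exponential. We then locate the subspaces that need high precision and assemble the network.

\subsection{Building Blocks}

Multiplying $q$ real numbers by a common scalar, to $q$ digits each, appears to need size $q^2$. The next lemma does it with nearly linear size. It combines Toom--Cook interpolation, the storage of many values in one polynomial~\cite{fy}, and the clustered nodes familiar from border rank~\cite{bcs}.

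\begin{lemma}[One Scalar Times Many Numbers]\label{lem:scalar}
For every $d\in\mathbb N$, a network of size $O_d(q^{1+2/d})$ maps $(s,x)\in[0,1]\times[-1,1]^q$ to $sx$ with entrywise error at most $2^{-q}$.
\end{lemma}

\begin{proof}
Let $u=\lceil(q+2)^{1/d}\rceil$. Extract bits $s_j$ with $|s-\sum_{0\le j<u^d}s_j2^{-j}|\le2^{-q-1}$. Write $j=\sum_{i=1}^dj_iu^{i-1}$ in base $u$, and set
\[
S(y)=\sum_js_j\,y_1^{j_1}\cdots y_d^{j_d},\qquad y^*_i=2^{-u^{i-1}}.
\]
Then $S(y^*)=\sum_js_j2^{-j}$. Fix a product grid $Z$ with $u$ points per axis, so close to $y^*$ that $|S(z)-S(y^*)|\le2^{-q-1}$ for all $z\in Z$ and all choices of bits. Let $X$ have degree less than $u$ in each variable and take the entries of $x$, padded with zeros, as its values on $Z$. The values of $SX$ on $Z$ are the required outputs.

The polynomial $SX$ is determined by its values on $\{0,\dots,2u-2\}^d$. There $S$ takes integer values with $O_d(u\log u)$ bits, so all these products can be formed exactly with size $O_d(u^{d+1}\log u)$. The evaluations and interpolations are fixed linear maps. Performed one axis at a time, they have size $O_d(u^{d+1})$.\qed
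\end{proof}

To pass to matrices we use a theorem of Uzna\'nski, which extends OpenAI's bound $\omega\le9/4$~\cite{openai}. These exponents are the same over $\R$ and $\mathbb C$, and do not change when the three dimensions are permuted~\cite{bcs}.

\begin{lemma}[Rectangular Multiplication \cite{uzn}]\label{lem:alpha}
We have $\omega(1,\frac12,1)=2$. That is, multiplying a $\lceil\sqrt m\rceil\times m$ matrix by an $m\times m$ matrix has bilinear rank $m^{2+o(1)}$.
\end{lemma}

\begin{lemma}[Matrix Products]\label{lem:product}
Let $t\le q\sqrt{\min\{r,s\}}$ and $rst\le2^q$. For every $\gamma>0$, a network of size $O_\gamma((rsq)^{1+\gamma})$ computes $XY$ within $2^{-q}$ for all $X\in\R^{t\times r}$ and $Y\in\R^{r\times s}$ with entries bounded by $2^q$.
\end{lemma}

\begin{proof}
Let $m=\min\{r,s\}$. Group the rows of $X$ in sets of $q$, so that $X$ becomes a $\lceil\sqrt m\rceil\times r$ matrix with entries in $\R^q$. Cut $Y$ into $O(rs/m^2)$ blocks of size $m\times m$. For each block, run a tensor power of a fixed bilinear algorithm from Lemma~\ref{lem:alpha}. It uses $O_\gamma(m^{2+\gamma})$ operations, and it amplifies magnitudes and errors by at most $m^{O_\gamma(1)}$. A linear operation has size $O(q)$. A multiplication is a scalar times a vector in $\R^q$, to which we apply Lemma~\ref{lem:scalar} after affine rescaling, with $O_\gamma(q)$ digits and $d\ge2/\gamma$.\qed
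\end{proof}

The range finder uses Gram--Schmidt with column pivoting. Its matrix-vector products use the known device of packing a vector into one integer~\cite{colbrook,lbz}. Its analysis is a determinant argument in the style of~\cite{dpw}.

\begin{lemma}[Range Finder]\label{lem:range}
Let $q\ge10$, $rw\le2^q$ and $\nu\ge2^{-q}$. Given $G\in\R^{r\times w}$ with $\|G\|\le2^q$ and $\sigma_{k+1}(G)\le\nu$, a network of size $O(rwq\log q)$ computes, within $2^{-q}$, a frame $Q$ with $2k$ columns such that $\|\Gamma_QG\|\le10k\sqrt w\,\nu$.
\end{lemma}

\begin{proof}
We may assume $k\le\min\{r,w\}$, since zero columns are free. Put $\delta=2^{-10q}$ and round $G$ within $\delta$. This changes the estimates below by an amount absorbed in the constant $10$.

\medskip\noindent\textbf{Step 1: Packing.}
Let $Y$ be an $r\times w$ matrix of $b$-bit integers, with $b\ge q$. Store its columns as $z_j=\sum_iY_{ij}2^{4bi}$. For a vector $v$ of $b$-bit integers, the number $\sum_jv_jz_j=\sum_i(Yv)_i2^{4bi}$ is computed with size $O(wb)$. Add a constant to make all its base-$2^{4b}$ digits nonnegative, and extract them. This gives $Yv$ exactly with size $O((r+w)b)$. We store matrices and their transposes in this form, with $b=O(q)$. Appending a column has size $O(rq)$.

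\medskip\noindent\textbf{Step 2: Pivoting.}
Start with an empty matrix $\widetilde Q$ and repeat the following $2k$ times. Choose the column $g$ of $G$ that maximizes $\|g\|^2-\|\widetilde Q^\top g\|^2$, and compute $v=(I-\widetilde Q\widetilde Q^\top)^2g$ exactly. If $\|v\|\le\nu$, stop and pad with zero columns. Otherwise append $v/\|v\|$, rounded within $\delta^2$. One product with $G^\top$ updates all the scores. Initialization has size $O(rwq)$, and a round has size $O((r+w)q\log q)$.

Inductively, $\|\widetilde Q^\top\widetilde Q-I\|\le\delta$ before padding. Indeed, $\widetilde Q^\top v=(I-\widetilde Q^\top\widetilde Q)^2\widetilde Q^\top g$, so each new column contributes $O(\delta^22^{2q})$. Hence $\widetilde Q$ is within $\delta$ of a frame $Q$ with the same range. The scores equal the squared distances from this range up to $O(\delta2^{2q})$. If we stop early, all these distances are at most $2\nu$.

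\medskip\noindent\textbf{Step 3: Residual bound.}
Otherwise, let $\rho_i\ge\nu/2$ be the largest distance before round $i$. It is nonincreasing in $i$. Let $g_1,\dots,g_{2k}$ be the chosen columns, and let $u_1,\dots,u_{2k}$ be the exact Gram--Schmidt vectors of $\widetilde Q$. The matrix $W_{ij}=u_i^\top g_j/\rho_i$ has entries of modulus at most $1$. Their modulus is at least $1/2$ on the diagonal and at most $2\delta/\nu$ below it.

The upper triangular part of $W$ has norm at most $2k$ and determinant of modulus at least $4^{-k}$. Its $(k+1)$st singular value is therefore at least $1/(8k)$. Thus
\[
1/(9k)\le\sigma_{k+1}(W)\le\sigma_{k+1}(G)/\rho_{2k}.
\]
Since $\|\Gamma_QG\|\le\sqrt w\,\rho_{2k}$, the claim follows.\qed
\end{proof}

The last tool is Brent's algorithm~\cite{brent}. We check that it can be run without divisions on a complex disc.

\begin{lemma}[Exponential with Few Products]\label{lem:brent}
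There are constants $r_0,c_0>0$ such that, for every $b\ge2$, a straight-line program of length $O(\log^3b)$ computes a polynomial $g$ with $|g(z)-e^z|\le2^{-b}$ for complex $|z|\le r_0$. Its steps are products and real affine combinations of two values. Its coefficients, and all its intermediate values on this disc, are bounded by $c_0$.
\end{lemma}

\begin{proof}
Let $a_0=1,a_1,\dots$ be the arithmetic means in the arithmetic-geometric mean iteration started at $(1,\sqrt{1-\kappa^2})$. Gauss's formula~\cite[Chapter~2]{borwein} reads
\[
e^{\tau(\kappa)}=\frac{16}{\kappa^2}\prod_{j\ge0}\Bigl(\frac{a_{j+1}}{a_j}\Bigr)^{2^{1-j}},\qquad
\tau(\kappa)=\pi\,\frac{\mathrm{AGM}(1,\sqrt{1-\kappa^2})}{\mathrm{AGM}(1,\kappa)} .
\]
At $\kappa_0=2^{-1/2}$ we have $\tau=\pi$ and $\tau'\ne0$. On a fixed complex disc about $\kappa_0$ the iterations converge quadratically. So $O(\log b)$ of them suffice, with the product evaluated by nested square roots.

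The quantities that occur are holomorphic and uniformly bounded, and their values at $\kappa_0$ lie in a compact subset of $(0,\infty)$. On a smaller fixed disc, each is therefore within $1\%$ of its value at $\kappa_0$. Hence $x^{-1/2}$, and with it $\sqrt x$ and $1/x$, is obtained by $O(\log b)$ steps of $y\mapsto y(3-xy^2)/2$ from a constant starting value. This gives bounded programs of length $O(\log^2b)$ for $\tau$ and $e^\tau$. Differentiating each step gives one for $\tau'$, by Cauchy's estimate. Finally, for small $|z|$, $O(\log b)$ Newton steps from $\kappa_0$ solve $\tau(\kappa)=\pi+z$, and $e^z=e^{-\pi}e^{\tau(\kappa)}$.\qed
\end{proof}

\subsection{Dominant Subspaces}

Increase $P$ by at most a constant factor so that it is a sufficiently large power of two. Then $P\ge\sqrt n$, and $\|A\|_F\le\sqrt nP$ on the cube. Put $N=nP$ and $\ell=\lceil\log_2N\rceil$. We write $\tO(x)$ for a bound $O_\gamma(xN^\gamma)$ valid for every $\gamma>0$.

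Let $D_*$ be the least power of two that is at least $6\sqrt nP$. A \emph{level} is a power of two $D$ with $2P\le D\le D_*$. It accounts for the Taylor terms of degree in $(D/2,D]$. At level $D$ set
\[
B=6A/D,\qquad k=\lceil48^2nP^2/D^2\rceil,\qquad q=\ell^5D .
\]
Then $\|B\|\le N$, $\|B\|_F\le\sqrt k/8$, $k=O(n)$ and $n\le D\sqrt k$.

A \emph{thin product} multiplies an $n\times r$ matrix by an $r\times s$ matrix to $q$ digits, where one of $r,s$ is $\tO(k)$ and the other is $\tO(n)$. After padding so that $r,s\ge k$, Lemma~\ref{lem:product} gives it size
\begin{equation}\label{eq:thin}
\tO(nkD)=\tO(n^2P^2/D).
\end{equation}
This also covers a sum of two $n\times n$ matrices, and Lemma~\ref{lem:range} for an $n\times\tO(k)$ matrix or its transpose. A \emph{dense product} multiplies two $n\times n$ matrices to $\ell^{O(1)}P$ digits. By Lemma~\ref{lem:product} it has size $\tO(n^2P)$. A frame always means the exact frame of Lemma~\ref{lem:range}, and its discrepancy from the computed one counts as a rounding error.

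\begin{lemma}[Dominant Subspace]\label{lem:subspace}
At each level, a network of size $\tO(n^2P)$ computes from $A$, within $2^{-q}$, a frame $Q$ with $O(\ell^2k)$ columns such that
\[
\|\Gamma_QB^a\|,\ \|B^a\Gamma_Q\|\le\Theta:=2N^3\qquad(0\le a\le D).
\]
\end{lemma}

\begin{proof}
Put $H=\ell^3P$ and $\mu=2^{-H}$. Let $\theta_a=1$ for $a<H$ and $\theta_a=\mu$ otherwise. Call $Q$ \emph{valid up to $t$} if
\[
\|\Gamma_QB^a\|,\ \|B^a\Gamma_Q\|\le\Theta\theta_a\qquad(0\le a\le t).
\]
We reach $t=2H$ with dense products, and then advance in steps of $P$ with thin products.

\medskip\noindent\textbf{Step 1: Low powers.}
Horn's inequality and the inequality of means give
\[
\sigma_k(B^a)\le(\|B\|_F/\sqrt k)^a\le8^{-a}.
\]
Consider the grid $a_0=1$, $a_{i+1}=\lfloor(1+1/\ell)a_i\rfloor+1$, up to $\max\{D,2H\}$. It has $O(\ell^2)$ points. Every positive $a$ in this range is $a_i+j$ with $0\le j\le a_i/\ell$, and then $\|B^j\|\le2^{a_i}$. So, for a projector $\Gamma$, a bound $\kappa8^{-a_i}$ on $\|\Gamma B^{a_i}\|$ implies the bound $\kappa2^{-a}$ on $\|\Gamma B^a\|$. The same holds with $\Gamma$ on the right.

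The top $k$ left and right singular vectors of all the $B^{a_i}$ span a space of dimension at most $m=O(\ell^2k)$. Its complementary projector $\Gamma_*$, which we do not compute, satisfies
\begin{equation}\label{eq:star}
\|\Gamma_*B^a\|,\ \|B^a\Gamma_*\|\le2^{-a}\qquad(0\le a\le D).
\end{equation}
Concatenate the matrices $8^{a_i}B^{a_i}$ with $a_i\le2H$ and their transposes. Multiplying by $\Gamma_*$ shows that the result has $\sigma_{m+1}=O(\ell)$. We compute it with $\ell^{O(1)}$ dense products to $\ell^7P$ digits. Lemma~\ref{lem:range}, at this precision and with $\nu=N$, gives a frame $Q_0$ with $2m$ columns and
\begin{equation}\label{eq:base}
\|\Gamma_{Q_0}B^a\|,\ \|B^a\Gamma_{Q_0}\|\le N^32^{-a}\qquad(0\le a\le2H).
\end{equation}
We also compute matrices $K_i$ within $\mu$ of $B^{2^i}$ for $2^i<H$. For $2^i\ge H$ we set $K_i=0$.

\medskip\noindent\textbf{Step 2: A gain in accuracy.}
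Let $Q$ have $O(m)$ columns and be valid up to $t$, where $2H\le t\le D$. We claim that $O(\ell)$ thin products give a matrix $X_t$ with
\begin{equation}\label{eq:gain}
\bigl\|X_t-[\,B^tQ,\ (B^t)^\top Q\,]\bigr\|\le\mu^{3/2}.
\end{equation}
Write $\Gamma=\Gamma_Q$ and $\Pi=QQ^\top$. Set $F_0=B$ and, for $2\le2^i\le t$,
\[
F_i=F_{i-1}^2+\Gamma(K_i-F_{i-1}^2)\Gamma=\Pi F_{i-1}^2+\Gamma F_{i-1}^2\Pi+\Gamma K_i\Gamma .
\]
The last expression needs only $O(1)$ thin products.

Say that $F$ represents $B^a$ with error $\xi$ if
\[
\|B^u(F-B^a)B^v\|\le\xi\theta_u\theta_v\qquad(u,v\ge0,\ u+v\le t-a).
\]
Suppose $F=B^a+E$ and $F'=B^{a'}+E'$ have errors $\xi$ and $\xi'$, with $a+a'\le t$. We have
\begin{equation}\label{eq:expand}
FF'-B^{a+a'}=EB^{a'}+B^aE'+EE'.
\end{equation}
As $\theta$ is nonincreasing and $\theta_0=1$, the product $FF'$ has error $\xi+\xi'+\xi\xi'$.

Validity and the choice of $K_i$ give $\|\Gamma(K_i-B^{2^i})\Gamma\|\le\Theta\mu$. If $F_{i-1}$ has error $\xi\le1$, then $F_{i-1}^2$ has error $3\xi$, and the correction $\Gamma(K_i-F_{i-1}^2)\Gamma$ has norm at most $3\xi+\Theta\mu$. By validity again, $F_i$ has error $3\xi+\Theta^2(3\xi+\Theta\mu)$. Thus every $F_i$ represents $B^{2^i}$ with error $2^{O(\ell^2)}\mu$.

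Multiplying the $F_i$ according to binary expansions gives $F$ and $F'$ that represent $B^{t-H}$ and $B^H$ with error $\mu^{4/5}$. Both exponents are at least $H$, so~\eqref{eq:expand} yields
\[
\|FF'-B^t\|\le2\mu^{9/5}+\mu^{8/5}.
\]
We apply $FF'$ and its transpose to $Q$ one factor at a time. There are $O(\ell)$ operations in all, on matrices of norm $2^{O(\ell D)}$. Rounding therefore contributes at most $2^{O(\ell^2D)-q}\le\mu^2$. This proves~\eqref{eq:gain}.

\medskip\noindent\textbf{Step 3: The iteration.}
We keep a running low-rank summary $G_t$ of the matrices from Step~2, as in streaming sketches~\cite{liberty}. Start with $G_{2H}=0\in\R^{n\times2m}$. For $t=2H,2H+P,\dots$ do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:range} to $[Q_0,G_t]$ with rank parameter $4m$ and $\nu=2^{-q}$. Call the frame $Q_t$. If $t\ge D$, return it.
\item Compute $X_t$ from $Q_t$ by Step~2.
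\item Apply Lemma~\ref{lem:range} to $[G_t,X_t]^\top$ with rank parameter $m$ and $\nu=N^2\mu^{3/2}$. Call the frame $V$, and set $G_{t+P}=[G_t,X_t]V$.
\end{enumerate}
There are at most $D/P\le N$ rounds. By~\eqref{eq:thin}, their total size is $\tO(n^2P)$.

\medskip\noindent\textbf{Step 4: Validity.}
We show by induction that $Q_t$ is valid up to $t$. For each earlier round $s$, \eqref{eq:star} and~\eqref{eq:gain} give $\|\Gamma_*X_s\|\le2\mu^{3/2}$. Since $\|V\|\le1$, the norm $\|\Gamma_*G_s\|$ grows by at most $3\mu^{3/2}$ per round. So the rank hypothesis in item~3 holds, and
\[
\bigl\|[G_s,X_s]-G_{s+P}V^\top\bigr\|\le N^{O(1)}\mu^{3/2}.
\]
Write $\Gamma=\Gamma_{Q_t}$. Summing these errors and using item~1 gives
\[
\|\Gamma Q_0\|\le2^{-\ell^5P},\qquad \|\Gamma X_s\|\le N^{O(1)}\mu^{3/2}\quad(s<t).
\]
For $a\le2H$ we have $\|B^a\|\le2^{2\ell^4P}$. Hence~\eqref{eq:base} gives $\|\Gamma B^a\|\le N^32^{-a}+\mu\le\Theta\theta_a$.

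Every other $a\le t$ lies in $[s,s+P]$ for an earlier round $s$. The identity
\[
\Gamma B^s=(\Gamma B^sQ_s)Q_s^\top+(\Gamma B^H)(B^{s-H}\Gamma_{Q_s})
\]
then gives $\|\Gamma B^a\|\le N^P(N^{O(1)}\mu^{3/2}+\Theta^2\mu^2)\le\mu$. The same argument applies to $B^\top$.\qed
\end{proof}

\subsection{Network Construction}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $f\in\{\exp,\sin,\cos\}$, $n\in\mathbb N$, $M\ge1$, $0<\epsilon\le1$ and $\gamma>0$. There is a network $\Phi$ of ReLU and threshold neurons with
\[
\sup_{A\in[-M,M]^{n\times n}}\|\Phi(A)-f(A)\|_F\le\epsilon
\]
and size at most $C_\gamma\bigl[n^2(\sqrt n\,M+\ln(1/\epsilon))\bigr]^{1+\gamma}$, where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
The exponential of $\left[\begin{smallmatrix}0&A\\-A&0\end{smallmatrix}\right]$ has $\cos A$ and $\sin A$ as blocks, so we take $f=\exp$.

\medskip\noindent\textbf{Step 1: Removing the growth level by level.}
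Let $Q^{(D)}$ be the frame of Lemma~\ref{lem:subspace} at level $D$. Put $S_{D_*}=I$. For $D=D_*,\dots,2P$, apply Lemma~\ref{lem:range} to $S_DQ^{(D)}$, with rank parameter equal to its number of columns and $\nu=2^{-\ell^5D}$. Let $\Gamma_D$ be the resulting complementary projector, and set $S_{D/2}=\Gamma_DS_D$. This uses $O(1)$ thin products per level, and $\|S_{D/2}Q^{(D)}\|\le2^{-\ell^4D}$.

For $D/2<a\le D$ we have $(D/6)^a/a!\le(e/3)^a\le1$. Hence
\[
\|S_{D/2}A^a\|/a!\le\|S_{D/2}B^a\|\le2^{-\ell^4D}N^D+\Theta\le2\Theta .
\]
The bound persists when further projectors are applied on the left. Now expand $S_De^{sA}$ for $0\le s\le1$. The terms of degree $a\le D$ sum to $2^{O(\ell D)}$ in norm. Each term with $D<a\le D_*$ is at most $2\Theta$, and each later term is at most $(e/6)^a$. The same holds for $A^\top$, so
\begin{equation}\label{eq:graded}
\|S_De^{sA}\|,\ \|e^{sA}S_D^\top\|\le2^{O(\ell D)}\qquad(D=P,2P,\dots,D_*).
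\end{equation}

\noindent\textbf{Step 2: A product with graded precision.}
Let $\mathcal M_P$ be the dense product to $\ell^5P$ digits. At level $D$, with $\Gamma=\Gamma_D$ and $\Pi=I-\Gamma$, define
\[
\mathcal M_D(X,Y)=\Pi XY+\Gamma XY\Pi+\Gamma X\Pi Y\Gamma+\Gamma\,\mathcal M_{D/2}(\Gamma X\Gamma,\Gamma Y\Gamma)\,\Gamma .
\]
In exact arithmetic this equals $XY$. Apart from the recursive call it needs $O(1)$ thin products, so $\mathcal M=\mathcal M_{D_*}$ has size $\tO(n^2P)$.

Suppose that each of $X,Y$ either has norm $O(1)$ or lies within $1$ of some $e^{sA}$ with $0\le s\le1$. The arguments passed to $\mathcal M_D$ are within $1$ of $S_DXS_D^\top$ and $S_DYS_D^\top$. By~\eqref{eq:graded}, they have norm $2^{O(\ell D)}$. The error $\Delta_D$ committed at this stage, including the effect of rounding the next arguments, thus has norm at most $2^{O(\ell D)-\ell^5D}$. Unrolling the recursion gives
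\[
\mathcal M(X,Y)-XY=\sum_DS_D^\top\Delta_DS_D .
\]
For $0\le t\le1$ define the norm
\[
|Z|_t=\max\{\|e^{uA}Ze^{vA}\|:\ u,v\ge0,\ u+v\le t\}.
\]
It is submultiplicative and dominates $\|Z\|$. Using~\eqref{eq:graded} once more,
\begin{equation}\label{eq:err}
|\mathcal M(X,Y)-XY|_1\le\sum_D2^{O(\ell D)-\ell^5D}\le\delta:=2^{-\ell^4P}.
\end{equation}

\noindent\textbf{Step 3: Scaling and squaring.}
Choose $J=O(\ell)$ with $2^{-J}N\le r_0$. Run the program of Lemma~\ref{lem:brent} on $2^{-J}A$, with $b=2N+\ell^4P$, using $\mathcal M$ for products. Its exact intermediate values commute with $A$, and they have norm $O(1)$ by von Neumann's inequality. By~\eqref{eq:err}, each step turns errors $\xi\le1$ in $|\cdot|_1$ into errors $O(\xi)+\delta$. The truncation error in this norm is at most $e^{\|A\|}2^{-b}\le\delta$. We therefore obtain $e^{2^{-J}A}$ with error $2^{O(\ell^3)}\delta$ in $|\cdot|_1$.

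Now square $J$ times with $\mathcal M$. If $X=e^{sA}+E$ with $s\le1/2$ and $|E|_{1-s}\le\xi\le1$, then $X^2-e^{2sA}=e^{sA}E+Ee^{sA}+E^2$. Hence
\[
|\mathcal M(X,X)-e^{2sA}|_{1-2s}\le3\xi+\delta .
\]
All errors stay below $2^{O(\ell^3)}\delta<1$, so the hypothesis of Step~2 holds throughout. The final Frobenius error is at most $\sqrt n\,2^{O(\ell^3)}\delta\le e^{-P}\le\epsilon$. We used Lemma~\ref{lem:subspace} at $O(\ell)$ levels and called $\mathcal M$ $O(\ell^3)$ times. The size is therefore $\tO(n^2P)$.\qed
\end{proof}

\begin{corollary}[ReLU Networks]\label{cor:relu}
Fix any probability distribution on $[-M,M]^{n\times n}$ and any $\eta<1$. A ReLU network obeying the size bound of Theorem~\ref{thm:upper} has error at most $\epsilon$ with probability at least $\eta$. Likewise, error $\epsilon$ is attainable on all of any prescribed finite subset of the cube. The constant still depends only on $\gamma$.
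\end{corollary}

\begin{proof}
Replace each threshold in $\Phi$ by $(x/h+1)_+-(x/h)_+$, which agrees with it outside $(-h,0)$. This multiplies the size by a constant independent of $h$. For each input $A$, the new network agrees exactly with $\Phi$ at $A$ once $h$ is small enough. The probability of agreement thus tends to one as $h\to0$, and a single $h$ serves any finite set.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, as $n\to\infty$, the smallest network of ReLU and threshold neurons approximating $e^A$ on $[-M,M]^{n\times n}$ to absolute error $\epsilon$ has size
\[
\bigl(n^{5/2}M+n^2\ln(1/\epsilon)\bigr)^{1+o(1)}.
\]
By Corollary~\ref{cor:relu}, the same is true of ReLU networks that must succeed on a fixed fraction $\eta\in(0,1)$ of the cube. Random matrices are therefore almost as hard as the worst ones, although their exponentials are far smaller. The sine and cosine have the same complexity in this model. The construction uses exact real arithmetic and very large weights, and it makes no claim about training.

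\subsubsection{Future Work.}
Three questions remain. First, can ReLU neurons alone reach this size in the supremum norm? Our pivoting and digit extraction are discontinuous. Second, does the exponent $5/2$ persist for strictly layered networks, or for weights with few bits? The lower bound covers both, but the construction does not. Third, what is the optimal size for the relative error used in the experiments of~\cite{pb}?

\end{document}
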